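\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{The Random Subset Sum Problem for General Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Random Subset Sum Problem}, one draws independent copies of a random variable $X$ until their subset sums approximate every value in $[-1,1]$ up to error $\eps$. If $X$ is uniform on $[-1,1]$, then $\bigO(\log(1/\eps))$ draws are enough. We ask how many are needed for an arbitrary distribution on $[-1,1]$ that takes both signs, including singular and discrete ones. We show that the expected number is given by an explicit expression in the function $\xi\mapsto\E\operatorname{dist}(\xi X,\Z)$, up to a constant rescaling of $\eps$ and a factor $\bigO((\log\log(1/\eps))^2)$. The constants are universal for centred distributions. In the same sense, the worst-case growth of a set in a single step determines the answer up to a factor $\bigO(\log\log(1/\eps))$, which is optimal up to a triple logarithm. We also extend the logarithmic bound to all distributions that take both signs and satisfy Cram\'er's condition.
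\end{abstract}

\section{Introduction}

The \emph{Subset Sum Problem} asks whether some of $n$ given numbers add up to a target $z$. In the \emph{Random Subset Sum Problem (RSSP)}, the numbers are independent copies $X_1,X_2,\ldots$ of a random variable $X$, and an error $\eps>0$ is allowed. The targets that can be reached with the first $n$ variables form the set
\[
 A_n=\Bigl\{\sum_{i\in S}X_i : S\subseteq[n]\Bigr\}+[-\eps,\eps].
\]
We are interested in the time needed to reach a whole interval of targets, and in its mean:
\[
 \tau(\eps)=\min\{n\ge0:[-1,1]\subseteq A_n\},\qquad T(\eps)=\E\,\tau(\eps).
\]
By Markov's inequality and independent repetition, $T(\eps)$ is within a factor $2$ of the least sample size that succeeds with probability at least $1/2$. The basic result on these quantities comes from \cite{Lue98}.

\begin{theorem}[Lueker, 1998]\label{thm:lueker}
There is a constant $C$ such that, for $X$ uniform on $[-1,1]$ and $\eps\in(0,1/3)$, we have $\Pr[\tau(\eps)>n]\le\eps$ whenever $n\ge C\log(1/\eps)$.
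\end{theorem}

This theorem has become a standard tool in the theory of neural network pruning \cite{PRN20}. By rejection sampling, it extends to distributions whose density is bounded below near the origin \cite[Corollary 3.3]{Lue98}. That reduction says nothing about singular distributions, or about discrete ones such as random signed powers of two.

Da Cunha, d'Amore, Giroire, Lesfari, Natale, and Viennot \cite{dC22} gave a proof of Theorem~\ref{thm:lueker} modelled on the analysis of rumour spreading \cite{DK17}. It uses uniformity only once, in a lower bound for the expected volume gained in one step. Moreover, that bound holds for every set, whether or not it comes from subset sums. This leads to the question we study. \emph{What replaces the one-step estimate for an arbitrary distribution, and does it always give the right sample size?}

To state the answer, let $X$ take values in $[-1,1]$, with $\Pr[X>0]$ and $\Pr[X<0]$ both positive. We call such a variable \emph{admissible}, and set
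\[
 a=\E|X|,\qquad \beta=\frac{a}{\min\{\E X^+,\E X^-\}},\qquad L=\log\log\frac1\eps .
\]
Thus $\beta=2$ whenever $X$ is centred. Writing $\|\cdot\|$ for the distance to the nearest integer, define
\[
 \psi(\xi)=\E\|\xi X\|,\qquad \psi_k=\min_{k\le\xi\le k+1}\psi(\xi),\qquad
 \eta(\eps)=\inf\Bigl\{t\ge0:\sum_{k=1}^{\lfloor1/\eps\rfloor}e^{-t\psi_k}\le\frac12\Bigr\},
\]
with $\inf\emptyset=\infty$. A small value of $\psi(\xi)$ means that $X$ is typically close to the lattice $\xi^{-1}\Z$, so that subset sums are slow to leave its neighbourhood. Our main result says that these obstructions, counted as in $\eta$, account for the sample size up to powers of $L$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every admissible $X$ and every $\eps\in(0,1/C]$,
\[
 \frac{\eta(C\eps)}{CL}\;\le\;T(\eps)\;\le\;C\beta L^2\,\eta(\eps/C).
\]
\end{theorem}

The distribution is allowed to depend on $\eps$. For a fixed admissible distribution, it follows that $T(\eps)\le(\log\frac1\eps)^{1+o(1)}$ if and only if $\eta(\eps)\le(\log\frac1\eps)^{1+o(1)}$. It also follows that a polylogarithmic sample suffices if and only if there is a constant $B$ with $\psi(\xi)\ge(\log\xi)^{-B}$ for all large $\xi$.

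We now turn to the one-step estimate. An \emph{$\eps$-set} is a non-empty finite union of compact intervals, each of length at least $2\eps$. For such a set $A$, of Lebesgue measure $|A|$, let
\[
 \delta_A(x)=\frac{|(A+x)\setminus A|}{|A|},\qquad \Phi(A)=\E\,\delta_A(X).
\]
So $\Phi(A)$ is the expected relative growth of $A$ in one step. Let $\Lambda(\eps)$ be the least $\lambda\ge1/a$ such that
\begin{equation}\label{eq:growth}
 \Phi(A)\ge\frac1\lambda\log\Bigl(1+\frac{c_0a\lambda}{|A|}\Bigr)\qquad\text{for all $\eps$-sets }A,
\end{equation}
where $c_0=10^{-4}$, and let $\Lambda(\eps)=\infty$ if there is none. Inequality \eqref{eq:growth} asks for exponential growth of small sets and linear growth of large ones. Although the sets $A_n$ are very special, this worst-case quantity nearly determines $T$.

\begin{theorem}\label{thm:growth}
There is a universal constant $C$ such that, for every admissible $X$ and every $\eps\in(0,1/C]$,
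\[
 \tfrac12\Lambda(\eps)\;\le\;T(\eps)\;\le\;C\beta L\,\Lambda(\eps/C).
\]
\end{theorem}

Proposition~\ref{prop:sharp} shows that both lower bounds are attained up to constants, and that the factor $L$ in Theorem~\ref{thm:growth} cannot be replaced by $o(L/\log L)$. Hence neither $\eta$ nor $\Lambda$ is comparable to $T$ uniformly over centred distributions. We do not know the best power of $L$ in the upper bound of Theorem~\ref{thm:main}, and we do not obtain an exact criterion for $T(\eps)=\bigO(\log(1/\eps))$. Under a classical hypothesis, however, the argument loses no factor of $L$.

\begin{theorem}\label{thm:cramer}
Let $X$ be a real random variable, possibly unbounded, that takes both signs with positive probability and satisfies Cram\'er's condition $\limsup_{|\xi|\to\infty}|\E e^{2\pi i\xi X}|<1$. There are $C,c>0$, depending on its distribution, such that $\Pr[\tau(\eps)>n]\le e^{-cn}$ for all $\eps\in(0,1/3)$ and $n\ge C\log(1/\eps)$.
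\end{theorem}

Cram\'er's condition holds for every distribution with a non-zero absolutely continuous part. It also holds for singular ones such as the Cantor distribution on $[-1,1]$.\footnote{Its characteristic function is $\prod_{j\ge1}\cos(4\pi\xi3^{-j})$, and for large $\xi$ one of the arguments lies in $[\pi/4,3\pi/4]$.}

Much sharper results are known for particular distributions. These include uniform integers \cite{BCP01} and uniform elements of finite abelian groups \cite{ER65,MT26}. The argument of \cite{dC22} has been adapted to uniform integers in \cite{KN26}, and a trimmed version of the process with uniform variables is analysed in \cite{CT26}. Beyond uniform variables, sufficient conditions of Fourier type appear in work on random integer programs \cite{BDM23} and on covering finite groups \cite{Hug26}. We are not aware of earlier upper and lower bounds that nearly match for general distributions.

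The role of the quantities $\|\xi x\|$ as obstructions for subset sums goes back at least to \cite{Cas60}. Theorem~\ref{thm:main} is also close in spirit to lattice transference theorems \cite{Ban93}, with $\eta$ as an $\ell_1$ analogue of the smoothing parameter \cite{MR07}. The first power in $\psi$ matters. Estimating the characteristic function of a random subset sum leads to $\E\|\xi X\|^2$, which can overestimate the sample size polynomially (see Section~\ref{sec:sharp}).

Our upper bound follows the volume of $A_n$, as in \cite{Lue98,dC22}. We first bound its expected growth in terms of $\psi$. We then show that $A_n$ reaches constant density in its range, and add a constant number of independent dense sets to obtain an interval. For this last step we use a theorem of Lev \cite{Lev10}, following a strategy of \cite{CFP21}. The lower bound in Theorem~\ref{thm:growth} comes from Ruzsa's form of Pl\"unnecke's inequality \cite{Ruz89}, and the one in Theorem~\ref{thm:main} from a dimension count for polynomials.

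\section{Our argument}

Unless stated otherwise, $X$ is admissible and $\eps\le1/100$, so that $L\ge1$. Logarithms are natural. Constants, including those implicit in $\bigO(\cdot)$, are universal except in the proof of Theorem~\ref{thm:cramer}.

\subsection{Preliminaries}

Each $A_t$ is an $\eps$-set, and $A_{t+1}=A_t\cup(A_t+X_{t+1})$. We call $v_t=|A_t|$ the \emph{volume}. Unlike in \cite{dC22}, it is measured on the whole line. It satisfies $v_0=2\eps$ and
\begin{equation}\label{eq:rec}
 v_{t+1}=v_t\bigl(1+\delta_{A_t}(X_{t+1})\bigr).
\end{equation}
We begin with some properties of $\delta_A$. The use of its subadditivity for subset sums goes back to \cite{EH64}.

\begin{lemma}\label{lem:basic}
Let $A$ be an $\eps$-set.
\begin{enumerate}
\item[(a)] The function $\delta_A$ is continuous, even, at most $1$, and satisfies $\delta_A(x+y)\le\delta_A(x)+\delta_A(y)$.
\item[(b)] On $(0,2\eps]$, the ratio $\delta_A(x)/x$ is non-increasing and at most $1/(2\eps)$.
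\item[(c)] For $|x|\le1$, we have $|A|\,\delta_A(x)\ge2\eps|x|$. In particular, $\Phi(A)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $2|A|\delta_A(x)$ is the $L^1$ distance between the indicators of $A$ and $A+x$. For (b), let $g_j\in(0,\infty]$ be the length of the gap to the right of the $j$th component of $A$. There are at most $|A|/(2\eps)$ components, and $|A|\delta_A(x)=\sum_j\min\{x,g_j\}$ for $0<x\le2\eps$. For (c), we may take $x>0$. The translate of the rightmost component alone contributes at least $\min\{x,2\eps\}\ge2\eps x$.
\end{proof}

We will always verify \eqref{eq:growth} in the following form.

\begin{lemma}\label{lem:convert}
If $|A|\,\Phi(A)\ge c_0a\,e^{-\kappa\Phi(A)}$ for all $\eps$-sets $A$, then $\Lambda(\eps)\le\max\{2\kappa,1/a\}$.
\end{lemma}
\begin{proof}
Let $\lambda=\max\{2\kappa,1/a\}$ and $y=\lambda\Phi(A)$. Then $e^y-1\ge ye^{y/2}\ge c_0a\lambda/|A|$, which is \eqref{eq:growth}.
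\end{proof}

The next lemma is a weighted version of the standard fact that a set is spanned by a maximal dissociated subset (see \cite{TV06}). We will apply it once to values of $X$ and once to frequencies.

\begin{lemma}\label{lem:span}
Let $Y\subseteq[-R,R]$ be compact, let $w\colon Y\to\R$ be continuous, and let $0<\gamma\le R/2$. There are non-zero $t_1,\ldots,t_m\in Y$, with $m=\bigO(\log(R/\gamma))$, such that every $x\in Y$ can be written as
\[
 x=\sum_{i=1}^m\sigma_it_i+y,\qquad\sigma_i\in\{-1,0,1\},\quad|y|<\gamma,
\]
where $w(t_i)\le w(x)$ whenever $\sigma_i\ne0$.
\end{lemma}
\begin{proof}
Given $t_1,\ldots,t_j$, with $j\ge0$, let $U_j$ be the compact set of points of $Y$ at distance at least $\gamma$ from all the sums $\sum_{i\le j}\sigma_it_i$. If $U_j$ is non-empty, choose $t_{j+1}$ to minimise $w$ on it. The $2^j$ subset sums of $t_1,\ldots,t_j$ are pairwise at least $\gamma$ apart, as one sees from the largest index at which two subsets differ. Hence $(2^j-1)\gamma\le jR$, and we reach $U_m=\emptyset$ with $m=\bigO(\log(R/\gamma))$.

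For $x\in Y$, take the least $j$ with $x\notin U_j$. This gives a representation using only $t_1,\ldots,t_j$. For $i\le j$ we have $x\in U_{i-1}$, so $w(t_i)\le w(x)$.
\end{proof}

\subsection{Expected growth in one step}

Fix an $\eps$-set $A$ and write $\delta=\delta_A$. Let $\nu$ be the measure on $\R$ with density
$|A|^{-1}\bigl|\int_Ae^{-2\pi i\xi z}\diff z\bigr|^2$.
This density is at most $|A|$. By Plancherel's theorem, $\nu$ is a probability measure and
\begin{equation}\label{eq:plancherel}
 \delta(x)=\int\bigl(1-\cos(2\pi\xi x)\bigr)\diff\nu(\xi).
\end{equation}
On its own, \eqref{eq:plancherel} controls the square of $\|\xi x\|$. Subadditivity improves this to a tail bound for the first power, by the averaging used in the classical truncation inequality for characteristic functions.

\begin{lemma}\label{lem:weak}
We have $\nu\{|\xi|>1/\eps\}\le1/4$. Moreover, $\nu\{\xi:\|\xi x\|\ge t\}\le\delta(x)/t$ for all $x\in\R$ and $t>0$.
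\end{lemma}
\begin{proof}
Averaging \eqref{eq:plancherel} over $x\in[0,\eps/2]$ and using Lemma~\ref{lem:basic}(b) gives
\[
 \int\Bigl(1-\frac{\sin(\pi\xi\eps)}{\pi\xi\eps}\Bigr)\diff\nu(\xi)\le\frac18 .
\]
The integrand is non-negative, and exceeds $1/2$ when $|\xi|>1/\eps$. This proves the first claim.

For the second, let $q=\lceil1/t\rceil$. If $\|\theta\|\ge t$, then $\bigl|\frac1q\sum_{j=0}^{q-1}e^{2\pi ij\theta}\bigr|\le\frac1{2q\|\theta\|}\le\frac12$. Therefore
\[
 \frac12\,\nu\{\|\xi x\|\ge t\}\le\frac1q\sum_{j=0}^{q-1}\delta(jx)\le\frac{q-1}2\,\delta(x)\le\frac{\delta(x)}{2t}.\qedhere
\]
\end{proof}

Integrating this tail bound would cost a factor $\log(1/\delta(x))$, which can be much larger than $L$. We avoid it by discarding one set of frequencies, the same for all $x$.

\begin{lemma}\label{lem:good}
There is a set $G\subseteq[-1/\eps,1/\eps]$ with $\nu(G)\ge1/2$ and
$\int_G\psi\diff\nu\le C_1L\,\Phi(A)$.
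\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:span} with $Y=[-1,1]$, $w=\delta$, and $\gamma=\eps/2$. This gives $t_1,\ldots,t_m$ with $m=\bigO(\log(1/\eps))$. Put $t_0=\eps/2$ and $Q=4(m+1)$, and let
\[
 G=\bigl\{\xi:|\xi|\le1/\eps\text{ and }\|\xi t_i\|<Q\delta(t_i)\text{ for }0\le i\le m\bigr\}.
\]
By Lemma~\ref{lem:weak}, $\nu(G)\ge1-\frac14-\frac{m+1}Q=\frac12$.

Let $\xi\in G$, and write $x\in[-1,1]$ as $\sum_i\sigma_it_i+y$ according to Lemma~\ref{lem:span}. Subadditivity gives $\delta(y)\le(m+1)\delta(x)$. Since $|y|<t_0$ and $|\xi t_0|\le1/2$, Lemma~\ref{lem:basic}(b) gives
\[
 \|\xi y\|=\frac{|y|}{t_0}\|\xi t_0\|\le Q\,\frac{|y|}{t_0}\,\delta(t_0)\le Q\delta(y).
\]
Consequently, $\|\xi x\|\le Q(2m+1)\delta(x)\le Q^2\delta(x)$ on $G$. Using Lemma~\ref{lem:weak} again,
\[
 \int_G\|\xi x\|\diff\nu(\xi)\le\int_0^{Q^2\delta(x)}\min\Bigl\{1,\frac{\delta(x)}t\Bigr\}\diff t=(1+2\log Q)\,\delta(x).
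\]
As $\log Q=\bigO(L)$, the claim follows by setting $x=X$ and taking expectations.
\end{proof}

So, if $A$ grows slowly, much of $\nu$ lies where $\psi$ is small. The parameter $\eta$ limits the room available there, while the density of $\nu$ is at most $|A|$. This forces $A$ to be large.

\begin{lemma}\label{lem:onestep}
It holds that $\Lambda(\eps)=\bigO(L\,\eta(\eps))$.
\end{lemma}
\begin{proof}
We may assume that $\eta=\eta(\eps)$ is finite. Let $s=4C_1L\,\Phi(A)$. By Lemma~\ref{lem:good} and Markov's inequality, the set $G'=\{\xi\in G:\psi(\xi)\le s\}$ has $\nu(G')\ge1/4$.

Let $M$ be the number of integers $1\le k\le1/\eps$ with $\psi_k\le s$. The definition of $\eta$ gives $2M\le e^{\eta s}$, and so $M+1\le e^{\eta s}$. Since $\psi$ is even, $G'$ is covered by $4(M+1)$ intervals of length $1/2$. One of them, say $J$, has mass
\[
 p=\nu(J)\ge e^{-\eta s}/16 .
\]

Fix $0<|x|\le1$ and let $J_x=\{\xi\in J:\|\xi x\|<2\delta(x)/p\}$. Lemma~\ref{lem:weak} gives $\nu(J_x)\ge p/2$, so $|J_x|\ge p/(2|A|)$. On the other hand, any $\xi,\xi'\in J_x$ satisfy
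\[
 |\xi-\xi'|\,|x|=\|(\xi-\xi')x\|\le4\delta(x)/p,
\]
where the equality holds because the left side is at most $1/2$. Comparing the measure of $J_x$ with its diameter, we get $|A|\,\delta(x)\ge p^2|x|/8$. Taking expectations,
\[
 |A|\,\Phi(A)\ge\frac{a}{2048}\exp\bigl(-8C_1L\eta\,\Phi(A)\bigr).
\]
Finally, $\psi_1\le\psi(1)\le a$ implies $1/a\le\eta/\log2$. Lemma~\ref{lem:convert} concludes the proof.
\end{proof}

\subsection{Growth of the volume up to constant density}

In this subsection and the next, assume that $\lambda=\Lambda(\eps)$ is finite, and set
\[
 V=a\lambda L\ge1,\qquad\tau_1=\min\{t\ge0:v_t\ge V\}.
\]
After $\bigO(\lambda L)$ steps, the expected diameter of $A_t$ is $\bigO(V)$. Reaching volume $V$ in that time therefore means reaching constant density. We show that this happens by a variable drift argument (see \cite{Joh10}).

\begin{lemma}\label{lem:drift}
There is a constant $C_2\ge1$ such that $\E\tau_1\le C_2\lambda L$.
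\end{lemma}
\begin{proof}
Let $b=c_0a\lambda$, and define
\[
 g(v)=\max\Bigl\{\frac v\lambda\log\Bigl(1+\frac bv\Bigr),\,2\eps a\Bigr\},\qquad F(v)=\int_0^v\frac{\diff u}{g(u)} .
\]
By \eqref{eq:growth}, \eqref{eq:rec}, and Lemma~\ref{lem:basic}(c), we have $\E[v_{t+1}-v_t\mid X_1,\ldots,X_t]\ge g(v_t)$. The function $g$ is non-decreasing and satisfies $g(2v)\le2g(v)$. Since $v_t\le v_{t+1}\le2v_t$, it follows that
\[
 \E\bigl[F(v_{t+1})-F(v_t)\bigm|X_1,\ldots,X_t\bigr]\ge\frac{g(v_t)}{g(2v_t)}\ge\frac12 .
\]
The volume is at most $2V$ up to time $\tau_1$. Summing until $\min\{\tau_1,t\}$ and letting $t\to\infty$ thus gives $\E\tau_1\le2F(2V)$.

We split the integral defining $F(2V)$ at $\eps b$ and at $b$, and substitute $u=be^{-y}$ in the middle part:
\[
 F(2V)\le\frac{\eps b}{2\eps a}+\lambda\int_0^{\log(1/\eps)}\frac{\diff y}{\log(1+e^y)}+\frac{2V\lambda}{b\log2}=\bigO(\lambda L).\qedhere
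\]
\end{proof}

\subsection{From constant density to the whole interval}

We use the following result of Lev \cite[Corollary 1]{Lev10}. Let $l\ge1$ and $N\ge3$ be integers, and let $S_1,\ldots,S_K\subseteq[0,l]$ be sets of at least $N$ integers each, none contained in an arithmetic progression of difference greater than $1$. If $K\ge2\lceil(l-1)/(N-2)\rceil$, then $S_1+\cdots+S_K$ contains at least $K(N-1)$ consecutive integers.

\begin{lemma}\label{lem:interval}
Let $U>0$, $\rho\ge1$, and $K=2\lceil2\rho\rceil$. If $B_1,\ldots,B_K$ are $\eps$-sets of measure at least $U$ and diameter at most $\rho U$, then $B_1+\cdots+B_K$ contains an interval of length $U$.
\end{lemma}
\begin{proof}
For $h>0$, let $S_i=\{j\in\Z:[jh,(j+1)h]\subseteq B_i\}$, $l=\lceil\rho U/h\rceil$, and $N=\lceil2U/(3h)\rceil$. If $h$ is small enough, each $S_i$ has at least $N$ elements, contains two consecutive integers, and has a translate in $[0,l]$. Also, $(l-1)/(N-2)\le2\rho$. So $\sum_iS_i$ contains $K(N-1)$ consecutive integers $j$, and each corresponding interval $[jh,(j+1)h]$ lies in $\sum_iB_i$. Their total length is $K(N-1)h\ge U$ for small $h$.
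\end{proof}

We have no control over the position of this interval, but it is easy to stretch. If an interval $I$ of length at least $1$ is approximated and the next variable is $x\in[-1,1]$, then $I\cup(I+x)$ is an approximated interval. Its right end has moved by $x^+$ and its left end by $x^-$.

\begin{lemma}\label{lem:upper}
There is a universal integer $K$ such that $T(K\eps)=\bigO(\beta L\,\Lambda(\eps))$.
\end{lemma}
\begin{proof}
Split the variables into consecutive blocks of length $n_0=\lceil4C_2\lambda L\rceil$. To each block we associate the closed $\eps$-neighbourhood of its own subset sums. Call the block \emph{good} if this set has measure at least $V$ and the absolute values of its variables add up to at most $4an_0$. By Lemma~\ref{lem:drift} and Markov's inequality, blocks are good independently with probability at least $1/2$. The set of a good block contains $0$ and has diameter at most $\rho V$, where $\rho=20C_2+1$.

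Let $K=2\lceil2\rho\rceil$, and let $\tau_2$ be the time at which the $K$th good block ends. Then $\E\tau_2\le2Kn_0$. By Lemma~\ref{lem:interval}, at time $\tau_2$ some interval $I\subseteq[-K\rho V,K\rho V]$ of length at least $1$ is approximated up to error $K\eps$.

This interval has been stretched over $[-1,1]$ once the positive parts and the negative parts of the later variables both add up to at least $K\rho V+1$. By Wald's identity, the expected time for this is at most
\[
 (K\rho V+2)\Bigl(\frac1{\E X^+}+\frac1{\E X^-}\Bigr)=\bigO(\beta V/a)=\bigO(\beta\lambda L).\qedhere
\]
\end{proof}

\subsection{Slowly growing sets are obstructions}

We now show that a single set that grows slowly holds back the whole process, even if the process never visits it. The tool is an inequality of Ruzsa \cite{Ruz89} (see also \cite[Theorem 1.2]{GMR08}). For finite non-empty sets $A,B_0,\ldots,B_n$ in an abelian group, there is a non-empty $A'\subseteq A$ such that
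\[
 \#(A'+B_0+\cdots+B_n)\le\#A'\cdot\prod_{i=0}^n\frac{\#(A+B_i)}{\#A}.
\]
In particular, $\#(B_0+\cdots+B_n)$ is at most $\#A$ times this product.

\begin{lemma}\label{lem:ruzsa}
Let $A$ be an $\eps$-set, and let $\Sigma$ be the set of subset sums of $x_1,\ldots,x_n\in\R$. Then
\[
 \bigl|\Sigma+[-\eps,\eps]\bigr|\le2|A|\exp\Bigl(\sum_{i=1}^n\delta_A(x_i)\Bigr).
\]
\end{lemma}
\begin{proof}
Apply Ruzsa's inequality in $h\Z$ to $A\cap h\Z$, $B_0=[-\eps,\eps]\cap h\Z$, and $B_i=\{0,h\lfloor x_i/h\rfloor\}$. The sets $A\cap h\Z$, $(A\cap h\Z)+B_i$, and $B_0+\cdots+B_n$ consist of the lattice points in a bounded number of intervals, whose endpoints converge as $h\to0$. Their cardinalities, multiplied by $h$, thus converge to the corresponding measures. The factor for $B_0$ tends to $|A+[-\eps,\eps]|/|A|\le2$, and the factor for $B_i$ tends to $1+\delta_A(x_i)$.
\end{proof}

\begin{lemma}\label{lem:converse}
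It holds that $\Lambda(\eps)\le2T(\eps)$.
\end{lemma}
\begin{proof}
Write $\tau=\tau(\eps)$, and assume that $T=T(\eps)$ is finite. Since $\sum_{i\le\tau}|X_i|\ge2-2\eps$, Wald's identity gives $T\ge1/a$.

Fix an $\eps$-set $A$, and let $\Phi=\Phi(A)$, $n=\lceil1/\Phi\rceil$, and $Y=\sum_{i=\tau+1}^{\tau+n}|X_i|$. The $n$ variables after time $\tau$ stretch $[-1,1]$ to an interval of length $2+Y$. By Lemma~\ref{lem:ruzsa} and Wald's identity,
\[
 \E\log(1+Y)\le\E\log v_{\tau+n}\le\log(2|A|)+(T+n)\Phi .
\]
For $u\in(0,1]$, convexity gives $\E u^{|X|}\le1-a(1-u)$. Hence
\[
 \E\frac1{1+Y}=\int_0^1\E u^Y\diff u\le\int_0^1e^{-na(1-u)}\diff u\le\frac1{na},
\]
and Jensen's inequality yields $\E\log(1+Y)\ge\log(na)$. As $1\le n\Phi\le2$, we obtain
$|A|\,\Phi\ge\frac{a}{2e^2}e^{-T\Phi}$. It remains to apply Lemma~\ref{lem:convert}.
\end{proof}

\subsection{Counting the slow frequencies}

A single frequency $\xi$ forces about $1/\psi(\xi)$ samples. To obtain $\eta$ as a lower bound, we must show that many such frequencies force more. This is a deterministic fact.

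\begin{lemma}\label{lem:count}
Suppose that the subset sums of $x_1,\ldots,x_n\in[-1,1]$ approximate all of $[-1,1]$ up to error $\eps$. Let $\Xi\subseteq[1,1/(50\eps)]$ be a non-empty set whose points are pairwise at least $1$ apart. If $\sum_i\|\xi x_i\|\le H$ for every $\xi\in\Xi$, then $H\ge1/4$ and $\log\#\Xi=\bigO(HL)$.
\end{lemma}
\begin{proof}
For $z\in[-1,1]$, let $u(z)\in\{0,1\}^n$ be the lexicographically first vector with $|z-\langle x,u(z)\rangle|\le\eps$. Taking $z=1/(2\xi)$ for some $\xi\in\Xi$ gives $H\ge\|\xi\langle x,u(z)\rangle\|\ge\frac12-\frac1{50}\ge\frac14$.

For the second claim, we show that the functions $e_\xi(z)=e^{2\pi i\xi z}$ are nearly orthogonal and yet close to a space of small dimension. Choose $r_\xi\in[-1/2,1/2]^n$ congruent to $\xi x$ modulo $\Z^n$. Its $\ell_1$ norm is at most $H$.

We first bound the dimension $d$ of the span of the vectors $r_\xi$. Lemma~\ref{lem:span}, with $Y=\Xi$, $w=0$, and $\gamma=1/4$, gives $\xi_1,\ldots,\xi_m\in\Xi$ with $1\le m=\bigO(\log(1/\eps))$. Let $I$ be the set of coordinates $i$ with $\sum_j|r_{\xi_j}(i)|\ge1/4$, so that $\#I\le4mH$. If $\xi=\sum_j\sigma_j\xi_j+y$ with $|y|<1/4$, then
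\[
 r_\xi-\sum_j\sigma_jr_{\xi_j}-yx\in\Z^n .
\]
Outside $I$, the entries of this vector are less than $1$ in absolute value, so they vanish. Thus every $r_\xi$ lies in the span of the $r_{\xi_j}$, of $x$, and of the coordinate vectors indexed by $I$. This gives $d\le m+1+4mH\le12mH$.

The functions $f_\xi(z)=\langle r_\xi,u(z)\rangle$ therefore span a space of dimension at most $d$. They satisfy $|f_\xi|\le H$ and $|e_\xi-e^{2\pi if_\xi}|\le2\pi\xi\eps\le1/4$. Let $D=\lceil40H\rceil$, and let $W$ be the space of complex polynomials of degree at most $D$ in these functions. Then
\[
 \dim W\le\binom{d+D}{D}\le\bigl(e(1+m)\bigr)^D .
\]
The Taylor polynomial of degree $D$ approximates $e^{2\pi if_\xi}$ with error at most $(2\pi eH/(D+1))^{D+1}\le1/4$. So each $e_\xi$ is uniformly within $1/2$ of an element of $W$.

Now work in $L^2([-1,1])$ with the probability density $1-|z|$. The $e_\xi$ are unit vectors, and their projections $P_We_\xi$ have squared norm at least $3/4$. For $\xi\ne\xi'$,
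\[
 \langle e_\xi,e_{\xi'}\rangle=\Bigl(\frac{\sin\pi(\xi-\xi')}{\pi(\xi-\xi')}\Bigr)^2 .
\]
The row sums of the Gram matrix, and hence its norm, are thus at most $1+2\sum_{j\ge1}(\pi j)^{-2}=4/3$. It follows that $\sum_\xi|\langle e_\xi,\phi\rangle|^2\le4/3$ for every unit vector $\phi$. Summing over an orthonormal basis of $W$ gives $\frac34\#\Xi\le\frac43\dim W$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:lower}
It holds that $\eta(100\eps)=\bigO(L\,T(\eps))$.
\end{lemma}
\begin{proof}
Assume that $T(\eps)$ is finite and let $n=\lceil2T(\eps)\rceil$, so that $\Pr[\tau(\eps)\le n]\ge1/2$. List the numbers $\psi_k$, for $1\le k\le1/(100\eps)$, in increasing order as $s_1\le s_2\le\cdots$.

Fix $j$ and $s>s_j$. At least $j/2$ of the indices $k$ corresponding to $s_1,\ldots,s_j$ have the same parity. For each of these, take a minimiser of $\psi$ in $[k,k+1]$. The chosen frequencies lie in $[1,1/(50\eps)]$ and are pairwise at least $1$ apart.

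The average of $\sum_{i\le n}\|\xi X_i\|$ over these frequencies has mean at most $ns$, so it is at most $4ns$ with probability at least $3/4$. Choose an outcome for which this holds and $\tau(\eps)\le n$. For it, at least $j/4$ frequencies satisfy the hypothesis of Lemma~\ref{lem:count} with $H=8ns$. Therefore $8ns\ge1/4$ and $\log(j/4)\le\bigO(nsL)$. Letting $s$ decrease to $s_j$, we get $\log(2j)\le C_3nLs_j$ for a universal $C_3$.

With $t=2C_3nL$, we conclude that $\sum_je^{-ts_j}\le\sum_{j\ge1}(2j)^{-2}<1/2$.
\end{proof}

\subsection{Putting the bounds together}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:growth}]
The lower bounds are Lemmas~\ref{lem:lower} and~\ref{lem:converse}. For the upper bounds, apply Lemmas~\ref{lem:upper} and~\ref{lem:onestep} with $\eps/K$ in place of $\eps$. Since $\log\log(K/\eps)=\bigO(L)$, they give
\[
 T(\eps)=\bigO\bigl(\beta L\,\Lambda(\eps/K)\bigr)\qquad\text{and}\qquad\Lambda(\eps/K)=\bigO\bigl(L\,\eta(\eps/K)\bigr).
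\]
Both $\eta$ and $\Lambda$ are non-increasing in $\eps$, so one large constant $C$ serves everywhere.
\end{proof}

The criterion for polylogarithmic sample size stated in the introduction follows from
\[
 \frac{\log2}{\min_{k\le1/\eps}\psi_k}\le\eta(\eps)\le\frac{\log(2/\eps)}{\min_{k\le1/\eps}\psi_k}.
\]
Here we also use that if $\psi$ vanishes at some $\xi\ge1$, then it vanishes at all multiples of $\xi$.

Under Cram\'er's condition, \eqref{eq:plancherel} gives a one-step estimate directly.

\begin{proof}[Proof of Theorem~\ref{thm:cramer}]
Replacing $X$ by $0$ when $|X|>R$ only removes subset sums. It changes the characteristic function by at most $2\Pr[|X|>R]$, so it preserves both hypotheses if $R\ge1$ is large. After dividing $X$ and $\eps$ by $R$, we may assume that $X$ is admissible. Constant factors in $\eps$ do not affect the statement, so we may also assume that $\eps\le1/100$.

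There is $\gamma\in(0,1)$ with $|\E e^{2\pi i\xi X}|\le1-\gamma$ for all $|\xi|\ge1$. Indeed, the modulus is continuous, and if it were $1$ at some $\xi\ne0$, it would be $1$ at all multiples of $\xi$. Given an $\eps$-set $A$, let $q=\lceil4|A|\rceil$. The density bound on $\nu$ gives $\nu\{|\xi|<1/q\}\le1/2$, so \eqref{eq:plancherel} yields $\E\delta_A(qX)\ge\gamma/2$. Hence, with probability at least $\gamma/4$, we have $q\,\delta_A(X)\ge\delta_A(qX)\ge\gamma/4$. By \eqref{eq:rec},
\[
 \Pr\Bigl[v_{t+1}\ge v_t+\frac\gamma{20}\min\{v_t,1\}\Bigm|X_1,\ldots,X_t\Bigr]\ge\frac\gamma4 .
\]

In a block of $N$ variables, the number of such steps stochastically dominates a binomial variable with parameters $N$ and $\gamma/4$. It is therefore at least $\gamma N/8$ with probability $1-e^{-\Omega(N)}$. If $N$ is at least a large multiple of $\log(1/\eps)$, half of these steps bring the volume to $1$, and the others bring it to at least $U=\gamma^2N/400\ge1$. The diameter is always at most $2N$.

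By Lemma~\ref{lem:interval}, some number $K=K(\gamma)$ of such blocks approximate, up to error $K\eps$, an interval of length at least $1$ inside $[-2KN,2KN]$. By Hoeffding's inequality, $\bigO(N)$ further variables stretch it over $[-1,1]$ with probability $1-e^{-\Omega(N)}$. The theorem follows by taking $N$ to be a small constant fraction of $n$ and replacing $\eps$ by $\eps/K$.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}

We finish with the examples announced in the introduction. They compare the errors $\eps$ and $\sqrt\eps$, so the gaps they exhibit are not caused by the constant rescaling of $\eps$ in our theorems.

\begin{proposition}\label{prop:sharp}
For $X$ uniform on $[-1,1]$, each of $T(\eps)$, $\eta(\eps)$, and $\Lambda(\eps)$ is $\Theta(\log(1/\eps))$. Now let $X=\pm b^{-J}$, with a fair sign and an independent $J$ uniform on $[d]$, and let $\eps=b^{-d}$. The following hold as $d\to\infty$.
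\begin{enumerate}
\item[(a)] If $b=d$, then $T(\eps)=\bigO(d^2)$ and $\eta(\sqrt\eps)=\Omega(d^2L)$.
\item[(b)] If $b=2$, then $\Lambda(\eps)\le2d$ and $T(\sqrt\eps)=\Omega(dL/\log L)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the uniform distribution, $1/8\le\psi_k\le1/2$, which gives the order of $\eta$. Taking $A=[-\eps,\eps]$ in \eqref{eq:growth} shows that $\Lambda(\eps)\ge\log(1+c_0/(2\eps))$. Lemma~\ref{lem:converse} and Theorem~\ref{thm:lueker} then give the orders of $\Lambda$ and $T$. In both remaining cases, $L\sim\log d$.

(a) By Chernoff's bound, with probability at least $1/2$ a sample of size $8d^2$ contains each of the $2d$ atoms at least $d$ times. Expansions in base $d$ then approximate all of $[-1,1]$, so $T(\eps)\le16d^2$. On the other hand, for $0\le j\le d/2$ we have $d^j\le1/\sqrt\eps$ and $\psi(d^j)\le\frac1d\sum_{i\ge1}d^{-i}\le2/d^2$. These terms alone force $\eta(\sqrt\eps)\ge\frac12d^2\log d$.

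(b) Here $a=(1-2^{-d})/d$. Given an $\eps$-set $A$, write $\Phi=\Phi(A)$ and take $q=\lceil1/(d\Phi)\rceil$ copies of each of $2^{-1},\ldots,2^{-d}$. Their subset sums approximate $[0,qad]$, so Lemma~\ref{lem:ruzsa} gives
\[
 a/\Phi\le qad\le2|A|e^{qd\Phi}\le2e|A|e^{d\Phi}.
\]
By Lemma~\ref{lem:convert}, $\Lambda(\eps)\le2d$.

For the bound on $T$, let $h=\lfloor\log d/(10\log\log d)\rfloor$, $r=\lceil\log_2(100h)\rceil$, and $n=hd$. Consider the groups of exponents $(j,j+r]$, where $j\ge0$ is a multiple of $r$ and $j+r\le d/3$. Each group is missed by the first $n$ draws with probability $(1-r/d)^n\ge e^{-2hr}\ge d^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some group is missed with probability $1-o(1)$.

Condition on $(j,j+r]$ being the first missed group, and on all draws with exponent at most $j+r$. Those draws have $\|2^jX_i\|=0$, and the other exponents are uniform on $(j+r,d]$. The conditional mean of $\sum_{i\le n}\|2^jX_i\|$ is thus at most $\frac{3n}{2d}2^{-r}\le0.015$. So, with probability at least $1/2$ overall, this sum is less than $1/4$ for some $2^j\le\eps^{-1/3}$. Lemma~\ref{lem:count}, applied with error $\sqrt\eps$, then shows that $\tau(\sqrt\eps)>n$. Hence $T(\sqrt\eps)\ge hd/2$.
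\end{proof}

In example (a), $\E\|X\|^2\le2/d^3$. Defining $\eta$ with squared distances would therefore give a value of order at least $d^3$, while $\bigO(d^2)$ samples suffice.

\begin{thebibliography}{PRN+20}

\bibitem[Ban93]{Ban93}
W. Banaszczyk.
New bounds in some transference theorems in the geometry of numbers.
\emph{Mathematische Annalen}, 296:625--635, 1993.

\bibitem[BCP01]{BCP01}
C. Borgs, J. T. Chayes, and B. Pittel.
Phase transition and finite-size scaling for the integer partitioning problem.
\emph{Random Structures and Algorithms}, 19:247--288, 2001.

\bibitem[BDM23]{BDM23}
S. Borst, D. Dadush, and D. Mikulincer.
Integrality gaps for random integer programs via discrepancy.
In \emph{SODA}, 2023.

\bibitem[Cas60]{Cas60}
J. W. S. Cassels.
On the representation of integers as the sums of distinct summands taken from a fixed set.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 21:111--124, 1960.

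\bibitem[CFP21]{CFP21}
D. Conlon, J. Fox, and H. T. Pham.
Subset sums, completeness and colorings.
arXiv:2104.14766, 2021.

\bibitem[CT26]{CT26}
E. Chen and C. Teuscher.
Inverse quadratic decay in random subset sum.
arXiv:2605.04465, 2026.

\bibitem[dC+22]{dC22}
A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, and L. Viennot.
Revisiting the Random Subset Sum Problem.
arXiv:2204.13929, 2022.

\bibitem[DK17]{DK17}
B. Doerr and A. Kostrygin.
Randomized rumor spreading revisited.
In \emph{ICALP}, pages 138:1--138:14, 2017.

\bibitem[EH64]{EH64}
P. Erd\H{o}s and H. Heilbronn.
On the addition of residue classes mod $p$.
\emph{Acta Arithmetica}, 9:149--159, 1964.

\bibitem[ER65]{ER65}
P. Erd\H{o}s and A. R\'enyi.
Probabilistic methods in group theory.
\emph{Journal d'Analyse Math\'ematique}, 14:127--138, 1965.

\bibitem[GMR08]{GMR08}
K. Gyarmati, M. Matolcsi, and I. Z. Ruzsa.
Pl\"unnecke's inequality for different summands.
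arXiv:0810.1488, 2008.

\bibitem[Hug26]{Hug26}
S. D. Hughes.
Few small primes suffice to cover unit groups.
arXiv:2610.04678, 2026.

\bibitem[Joh10]{Joh10}
D. Johannsen.
\emph{Random Combinatorial Structures and Randomized Search Heuristics}.
PhD thesis, Universit\"at des Saarlandes, 2010.

\bibitem[KN26]{KN26}
A. Kumar and E. Natale.
A unified framework for quantized and continuous strong lottery tickets.
arXiv:2607.03860, 2026.

\bibitem[Lev10]{Lev10}
V. F. Lev.
Consecutive integers in high-multiplicity sumsets.
\emph{Acta Mathematica Hungarica}, 129, 2010. arXiv:0806.4580.

\bibitem[Lue98]{Lue98}
G. S. Lueker.
Exponentially small bounds on the expected optimum of the partition and subset sum problems.
\emph{Random Structures and Algorithms}, 12:51--62, 1998.

\bibitem[MR07]{MR07}
D. Micciancio and O. Regev.
Worst-case to average-case reductions based on Gaussian measures.
\emph{SIAM Journal on Computing}, 37:267--302, 2007.

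\bibitem[MT26]{MT26}
J. Ma and Q. Tang.
An Erd\H{o}s problem on random subset sums in finite abelian groups.
arXiv:2602.05768, 2026.

\bibitem[PRN+20]{PRN20}
A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, and D. Papailiopoulos.
Optimal lottery tickets via subset sum: logarithmic over-parameterization is sufficient.
In \emph{NeurIPS}, 2020.

\bibitem[Ruz89]{Ruz89}
I. Z. Ruzsa.
An application of graph theory to additive number theory.
\emph{Scientia, Series A}, 3:97--109, 1989.

\bibitem[TV06]{TV06}
T. Tao and V. H. Vu.
\emph{Additive Combinatorics}.
Cambridge University Press, 2006.

\end{thebibliography}
\end{document}
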